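# SAMPLING NOISE CAN TRAP RIEMANNIAN DESCENT AT THE BOUNDARY OF THE FIXED-RANK MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence guarantee for zeroth-order Riemannian gradient descent (ZO-RGD) on fixed-rank matrices assumes that the iterates stay away from the rank-deficient boundary. We show that this assumption cannot be removed for estimators with the moment properties used in its proof. Our examples are rank-one approximation problems for $2\times2$ matrices, with squared Frobenius loss and truncated-SVD retraction.

With two data points, a fixed symmetric start and any sufficiently small nonincreasing step sizes, Riemannian SGD keeps its Riemannian gradient above $\varepsilon$ forever. This method is ZO-RGD with a full orthonormal frame of probes. A variant using one probe, with the same mean and covariance as the ZO-RGD probe, stalls for $e^{\Omega(1/\varepsilon)}$ steps. With three data points and small, slowly varying steps, Riemannian SGD fails with positive probability from a random near-zero start. For polynomially decaying steps it then converges to a nonstationary point. Under reshuffling, failure holds on open sets of data and of starts at the scale of the step size, and averaging $q$ Gaussian probes stays trapped for $e^{\Omega(q)}$ steps. We do not show that the original single Gaussian probe fails.

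## 1 INTRODUCTION

ZO-RGD (Anonymous, 2026) fine-tunes a model by keeping each weight update on a fixed-rank manifold. It differences the loss along a random tangent direction, steps along that direction, and truncates the SVD. Its $\mathcal O(T^{-1/2})$ stationarity bound is conditional on trajectory regularity. The $r$-th singular value must stay above some $\sigma_{\min}$, and each step must have length at most $\sigma_{\min}/2$. The smoothness constant in the bound is then $L_R=L+2G_\infty/\sigma_{\min}$, where $G_\infty$ bounds the gradient.

The reported runs do not satisfy this condition. They start with singular values $10^{-6}$, and a reported first step has length about $5.5\times10^{-3}$. The natural improvement is therefore to delete the condition. There is reason to hope that this is possible: the singular values grow in those runs, and tangent noise tends to inflate them.

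We show that this inflation can itself prevent convergence. To reach the minimizer, the iterate may have to pass through the boundary. Noise reflects it at a distance proportional to the step size, and a smaller step only shrinks the whole picture. We make the following contributions.

1. We give an explicit two-sample problem on which Riemannian SGD, from a fixed symmetric start, never approaches stationarity for any sample order and any small nonincreasing steps (Theorem 1). The curvature term in $L_R$ is attained up to an absolute constant (Proposition 1).
2. On the same problem, changing only the law of the ZO-RGD probe, while keeping its norm, mean and covariance, leads to an exponential lower bound (Theorem 1).
3. We make the trap attracting. Under i.i.d. sampling and small, slowly varying steps, it captures Riemannian SGD with positive probability from an open set of starts and from the random near-zero initialization of ZO-RGD (Theorem 2).
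4. Under reshuffling, we construct a trap that survives perturbations of the data and of the estimator. From starts inside it, averaging $q$ Gaussian probes needs $e^{\Omega(q)}$ steps to leave (Theorem 3).

## 2 RELATED WORK

**Stochastic Riemannian optimization.** Stochastic descent on fixed-rank matrices goes back at least to Shalit et al. (2012). The general convergence theorem of Bonnabel (2013) assumes that the iterates remain in a compact subset of the manifold. Zeroth-order analyses use uniform geometric bounds (Li et al., 2022) or change the metric to address incompleteness (Ma & Huang, 2026). We know of no earlier example in which Riemannian SGD with the truncated-SVD retraction keeps its Riemannian gradient away from zero for arbitrarily small steps.

**The rank-deficient boundary.** The closest counterexample is the "apocalypse" of Levin et al. (2023). There a deterministic method, from a specially chosen start, converges to a nonstationary rank-deficient point while its stationarity measure tends to zero. Hou et al. (2021) prove escape from certain boundary points in the deterministic setting. Our failure is caused by sampling, occurs for a perfectly conditioned loss, and keeps the Riemannian gradient itself from vanishing.

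**Traps created by noise.** Li & Hu (2026) trap stochastic subgradient descent at a sharply repulsive point of a nonsmooth function, by bounding the iterates after rescaling by the step size. We use the same rescaling. Gao et al. (2024) discuss the failure of small-batch proximal gradient steps, and Wang et al. (2026) give a heavy-tailed counterexample for SGD on LoRA factors. We also borrow two known mechanisms. Multiplicative noise can make an unstable invariant set attracting (Ziyin et al., 2022; Chen et al., 2023), and oscillations can hold an effective step size near a critical value (Damian et al., 2023). Here the second mechanism tunes the first automatically, at every small step size.

## 3 PRELIMINARIES

### 3.1 Zeroth-order estimators

Let $f=\mathbb E_\xi F(\cdot;\xi)$, and let $d$ be the dimension of the manifold of rank-$r$ matrices. Unmarked matrix norms are Frobenius norms, and $\mathcal H_r$ is the truncated SVD. Given unit tangent probes $E_1,\dots,E_q$ at $X_t$, set

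$$\widehat G_t=\frac dq\sum_{j=1}^q\frac{F(X_t+\epsilon_{\rm fd}E_j;\xi_t)-F(X_t-\epsilon_{\rm fd}E_j;\xi_t)}{2\epsilon_{\rm fd}}\,E_j,\qquad X_{t+1}=\mathcal H_r(X_t-h_t\widehat G_t).\tag{1}$$

We consider three probe laws.

- **(G$_q$)** The probes are $q$ independent normalized tangent Gaussians. The case $q=1$ is ZO-RGD, whose learning rate $\eta$ on an $m\times n$ block corresponds to $h=\eta\,mn/d$.
- **(F)** The probes form a full orthonormal frame, so $q=d$.
- **(C)** There is one probe, drawn uniformly from a prescribed orthonormal frame.

For quadratic losses the differences are exact, and (F) is Riemannian SGD. All three laws then satisfy

$$\mathbb E[\widehat G\mid X,\xi]=\operatorname{grad}F(X;\xi),\qquad \mathbb E[\|\widehat G\|^2\mid X,\xi]\le d\,\|\operatorname{grad}F(X;\xi)\|^2,\tag{2}$$

with equality for both (G$_1$) and (C). The convergence proof of Anonymous (2026) uses the law of the probe only through such moment bounds, its Lemmas 3 and 4.

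### 3.2 Fixed-rank manifold geometry

Let $\mathcal M$ be the manifold of $2\times2$ matrices of rank one, so $d=3$. Write $e_\phi=(\cos\phi,\sin\phi)^\top$ and $n_\phi=e_{\phi+\pi/2}$. Every point of $\mathcal M$ has the form

$$X=\sigma uv^\top,\qquad u=e_{\phi+\omega},\quad v=e_{\phi-\omega},\quad\sigma>0.\tag{3}$$

The angle $\omega$ measures asymmetry, and $X$ is positive semidefinite when $\omega=0$. With $u_\perp=n_{\phi+\omega}$ and $v_\perp=n_{\phi-\omega}$, the frame used by (C) is

$$E^0=uv^\top,\qquad E^{\pm}=(u_\perp v^\top\pm uv_\perp^\top)/\sqrt2.$$

It depends only on $X$. We write $P$ for the orthogonal projection onto its span, the tangent space.

## 4 PROPOSED CONSTRUCTION

### 4.1 Problem formulation

We take

$$F(X;\xi)=\tfrac12\|X-A_\xi\|^2,\qquad A_\xi=\lambda I+\tau\,n_\psi n_\psi^\top,\tag{4}$$

where $\xi=(\tau,\psi)$ takes two or three values. Minimizing $f$ over $\mathcal M$ means finding the best rank-one approximation of $\bar A=\mathbb EA_\xi$. Every sample loss has identity Hessian and the noise is bounded. Under i.i.d. sampling, the smoothness and stochastic assumptions of Anonymous (2026) therefore hold. For (F), the update is

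$$X_{t+1}/h_t=\mathcal H_1\big((1-h_t)X_t/h_t+PA_{\xi_t}\big).\tag{5}$$

We call $X$ *$\varepsilon$-stalled* if

$$\|\operatorname{grad}f(X)\|\ge\varepsilon\quad\text{and}\quad f(X)\ge\min\nolimits_{\mathcal M}f+2/5.$$

### 4.2 Reflection and attraction

This subsection gives the intuition, and the appendices give the proofs. Measure $\sigma$ in units of the step size and put $\Delta=\phi-\psi$. For small angles, and ignoring $h$ and $\lambda$, the update (5) is approximately

$$\phi'=\phi+\frac{\tau\Delta}{\sigma},\qquad\omega'=\Big(1-\frac\tau\sigma\Big)\omega,\qquad\sigma'=\sigma+\tau(\Delta^2-\omega^2)+\frac{\tau^2(\Delta^2+\omega^2)}{\sigma}.\tag{6}$$

**Reflection.** We choose $\bar A$ negative definite. A positive semidefinite iterate must then cross the origin to make progress. When $\omega=0$, samples with $\tau=-1$ decrease $\sigma$ only while $\sigma>1$. The iterate stops about one step size from the origin.

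**Attraction.** Those same samples roughly double $\omega$, so this trap is unstable. We add a rare sample with $\tau=\nu>0$, and choose $\nu$ to equal the equilibrium value of $\sigma$ in the resulting system. That sample nearly annihilates $\omega$. The main difficulty is that i.i.d. sampling produces arbitrarily long runs of every sample, and the trap must survive all of them.

## 5 THEORETICAL RESULTS

Proofs are in Appendices A–C. For $0<\varepsilon\le2^{-9}$, consider the two equally weighted samples

$$A_\pm=\begin{pmatrix}-\varepsilon&\pm b\\ \pm b&-1+3\varepsilon\end{pmatrix},\qquad b=\sqrt{2\varepsilon(1-2\varepsilon)}.\tag{7}$$

**Theorem 1 (Failure from a fixed start).** *Use the loss (4) with data (7), the start $X_0=\operatorname{diag}(1/4,0)$, and any positive nonincreasing step sizes.*

*(a) For (F), if $h_0\le\varepsilon/2$, then every $X_t$ is $\varepsilon$-stalled, for every sequence of samples.*

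*(b) For (C), if $h_0\le\varepsilon/24$ and the samples are i.i.d., then $X_0,\dots,X_T$ are all $\varepsilon$-stalled with probability at least $1-(1+2T)e^{-1/(12288\varepsilon)}$.*

The smoothness, noise, initial gap and inverse initial singular value are all bounded by absolute constants. Hence no argument based only on (2) can make the ZO-RGD theorem unconditional. Part (b) shows this for a method that also uses just two evaluations per step.

**Proposition 1 (The curvature term is attained).** *In Theorem 1(a), let the step size be a constant $h$. Put $\sigma_{\min}=h$, $G_\infty=2$ and $\sigma_\xi^2=4\varepsilon$. Then $\sigma_1(X_t)\ge\sigma_{\min}$, $h\|\widehat G_t\|\le\sigma_{\min}/2$ and $\|\nabla f(X_t)\|\le G_\infty$ for all $t$, and the gradient variance is at most $\sigma_\xi^2$. For $T\ge1/(h\varepsilon)$,*

$$\frac1T\sum_{t<T}\|\operatorname{grad}f(X_t)\|^2\ge\frac1{16}\,h\,\frac{G_\infty}{\sigma_{\min}}\,\sigma_\xi^2.$$

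The trajectory is thus regular, but with $\sigma_{\min}$ tied to $h$. The noise term of order $hL_R\sigma_\xi^2$ is really present, and it does not shrink with the step size.

**Remark 1 (Other sizes and ranks).** Theorem 1(a) holds for all $1\le r<\min(m,n)$. Take the direct sum of the data and of the start with $I_{r-1}$, and pad with zeros. Gradients remain in the $2\times2$ block. Its smaller singular value after a tangent step is below one, so it is the value that the truncation discards.

The next result removes the symmetry of the start.

**Theorem 2 (An attracting trap under i.i.d. sampling).** *There are a distribution on three symmetric matrices, constants $\varepsilon_0,h_*,p_*>0$, and a nonempty open set $\mathcal U\subset\mathcal M$ with the following property. Run (F) on (4) with i.i.d. samples and deterministic steps satisfying*

$$0<h_0\le h_*,\qquad0\le1/h_{t+1}-1/h_t\le1.$$

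*Let $\mathcal E$ be the event that $X_t$ is $\varepsilon_0$-stalled for all large $t$ and $\|X_t\|=\mathcal O(h_t\log t)$.*

*(a) If $X_0\in h_0\,\mathcal U$, then $\Pr(\mathcal E)\ge0.99$.*

*(b) If $X_0=\sigma_{\rm init}uv^\top$, where $0<\sigma_{\rm init}\le h_0$ and $u,v$ are independent uniform unit vectors, then $\Pr(\mathcal E)\ge p_*$.*

The step condition allows small constant steps. It also allows $h_t=(t+t_0)^{-a}$ with $0<a\le1$ and $t_0$ large, which includes Robbins–Monro schedules. For these decaying steps $X_t\to0$ on $\mathcal E$, although $f$ has a rank-one descent direction at $0$.

**Remark 2 (Size of the constants).** Our $\varepsilon_0$, $h_*$ and $p_*$ are extremely small, so Theorem 2 does not predict frequent failure in practice. They do not depend on the step sizes or on $\sigma_{\rm init}$. For $N$ independent copies of the problem on a product manifold, some block is trapped with probability at least $1-(1-p_*)^N$.

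The ZO-RGD implementation samples without replacement within each epoch. In that setting even the symmetry of the data can be dropped.

**Theorem 3 (A robust trap under reshuffling).** *There are matrices $A_1,A_2,A_3$, constants $\varepsilon_1,c_*>0$, and a nonempty open set $\mathcal V\subset\mathcal M$ with the following property. Let $f=\frac13\sum_iF_i$, where each $\nabla F_i$ is $1$-Lipschitz and $\|\nabla F_i(0)+A_i\|\le\varepsilon_1$. Suppose that each epoch uses every $F_i$ once, in any order, that $X_0\in h_0\mathcal V$, and that*

$$h_t\le\varepsilon_1,\qquad|h_t/h_{t+1}-1|\le\varepsilon_1,\qquad\epsilon_{\rm fd}\le\varepsilon_1.$$

*Then (F) satisfies $\|X_t\|\le2h_t$ and $\|\operatorname{grad}f(X_t)\|\ge\varepsilon_1$ for all $t$. For (G$_q$), both bounds hold for all $t\le T$ with probability at least $1-12Te^{-c_*q}$.*

## 6 CONCLUSION

Trajectory regularity excludes a real failure of stochastic descent on fixed-rank matrices. Strong convexity, bounded noise and vanishing steps do not replace it, and neither does random near-zero initialization. Our examples do not cover one Gaussian probe. They show that an unconditional guarantee for that estimator must use more than its first two moments, and cannot extend to the exact stochastic gradient.

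## A PROOFS FOR THE TWO-SAMPLE TRAP

We use Hoeffding's lemma throughout: if $|Z|\le B$, then $\mathbb Ee^{aZ}\le\exp(a\,\mathbb EZ+a^2B^2/2)$ for every real $a$.

### A.1 Technical lemmas

**Lemma 1 (Exact step).** *Let $u,v$ be as in (3) and $A=\lambda I+\tau n_\psi n_\psi^\top$. Put $\Delta=\phi-\psi$, $s=\sin\Delta$, $c=\cos\Delta$, and*

$$\gamma=\tau+2\lambda,\qquad\hat\sigma=\sigma+\lambda-\gamma\sin^2\omega,\qquad\mu=\hat\sigma+\tau s^2,\qquad\beta=\tau sc.$$

*Then $u^\top Av=\lambda+\tau s^2-\gamma\sin^2\omega$. Suppose $\mu>0$, and let $\rho$ be the positive root of $\rho(\rho-\mu)=\beta^2$. Then $\mathcal H_1(\sigma uv^\top+PA)$ is unique and has coordinates*

$$\phi'=\phi+\arctan\frac\beta\rho,\qquad\omega'=\omega-\frac12\arctan\frac{\gamma\sin2\omega}\mu,\qquad\sigma'=\rho+\frac{\sqrt{\mu^2+\gamma^2\sin^22\omega}-\mu}2.\tag{8}$$

*Moreover,*

$$\sqrt{\rho^2+\beta^2}\;e_{\phi'}=(\hat\sigma+\beta^2/\rho)\,e_\phi+\tau s\,n_\psi.\tag{9}$$

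*Proof.* Represent a matrix $Y$ by

$$z=Y_{11}+Y_{22}+i(Y_{21}-Y_{12}),\qquad w=Y_{11}-Y_{22}+i(Y_{21}+Y_{12}).$$

Then $\|Y\|^2=(|z|^2+|w|^2)/2$ and $\det Y=(|z|^2-|w|^2)/4$. So $\mathcal M$ is the cone $|z|=|w|>0$. When $zw\ne0$, the map $\mathcal H_1$ keeps both arguments and replaces both moduli by their mean.

The point (3) is $(\sigma e^{2i\omega},\sigma e^{2i\phi})$, and $A$ is $(\gamma,-\tau e^{2i\psi})$. Tangent vectors have the form $(e^{2i\omega}(M+iy_1),e^{2i\phi}(M+iy_2))$ with $M,y_1,y_2$ real. For $PA$ these numbers are

$$M=u^\top Av=\tfrac12(\gamma\cos2\omega-\tau\cos2\Delta),\qquad y_1=-\gamma\sin2\omega,\qquad y_2=2\beta.$$

Here $\sigma+M=\mu$. Now (8) follows from $2\rho=\mu+\sqrt{\mu^2+4\beta^2}$ and $\arctan(2\beta/\mu)=2\arctan(\beta/\rho)$. Finally, the left side of (9) is $\rho e_\phi+\beta n_\phi$. Substituting $n_\psi=se_\phi+cn_\phi$ on the right gives the same vector. □

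**Lemma 2 (Reflection).** *If $\tau=-1$, $|\Delta|<\pi/2$ and $\hat\sigma\ge1+s^4$, then $\mu\ge3/4$, $1\le\rho\le\hat\sigma-s^4$, and $\phi'$ lies between $\psi$ and $\phi$.*

*Proof.* We have $\mu\ge1-s^2+s^4\ge3/4$. Also $1-\mu\le s^2c^2=\beta^2$, so $\rho\ge1$. Hence $\rho=\hat\sigma-s^2+s^2c^2/\rho\le\hat\sigma-s^4$. The angle moves toward $\psi$ by $\arctan(|s|c/\rho)\le\arctan(|s|/c)=|\Delta|$. □

**Lemma 3 (Stalling).** *If $u^\top\bar Av\le-\varepsilon$ and $\|\bar A\|_{\rm op}\ge0.9$, then $X=\sigma uv^\top$ is $\varepsilon$-stalled.*

*Proof.* We have $\langle\operatorname{grad}f(X),uv^\top\rangle=\sigma-u^\top\bar Av\ge\varepsilon$. Also $f(X)-f(0)=\sigma^2/2-\sigma u^\top\bar Av>0$, whereas $\min_{\mathcal M}f=f(0)-\|\bar A\|_{\rm op}^2/2$. □

### A.2 Proof of Theorem 1

Choose $\alpha\in(0,\pi/4)$ with $\sin^2\alpha=2\varepsilon$. The matrices (7) have the form (4) with $\lambda=\varepsilon$, $\tau=-1$ and $\psi=\pm\alpha$. Their mean is $\operatorname{diag}(-\varepsilon,-1+3\varepsilon)$. By Lemma 3, every point with $\omega=0$ is $\varepsilon$-stalled. If $|\phi|\le\alpha$, then $s^2\le\sin^22\alpha\le8\varepsilon$.

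**(a)** Put $\sigma_t=\|X_t\|/h_t$. We show by induction that $\omega_t=0$, $|\phi_t|\le\alpha$ and $\sigma_t\ge1$. This holds at $t=0$. In (5), Lemma 1 applies with

$$\hat\sigma=(1-h_t)\sigma_t+\varepsilon\ge1+\varepsilon/2\ge1+64\varepsilon^2\ge1+s^4.$$

Lemma 2 and (8) give $\omega_{t+1}=0$, $|\phi_{t+1}|\le\alpha$ and $\sigma_{t+1}=\rho h_t/h_{t+1}\ge1$.

**(b)** Put $k_t=3h_t\le\varepsilon/8$ and $\sigma_t=\|X_t\|/k_t$. Suppose $\omega=0$, $|\phi|\le\alpha$ and $\sigma\ge1$. In units of $k=k_t$, the three equally likely probes act as follows.

- $E^0$ keeps $\phi$ and gives $\sigma'=(1-k)\sigma+\varepsilon-s^2>0$.
- $E^+$ gives $\sigma'=\rho$, where $\rho=\sigma+s^2c^2/\rho\ge1$. It moves $\phi$ toward $\psi$ by $\arctan(|s|c/\rho)\le|\Delta|$.
- $E^-$ does nothing, because $X-A_\pm$ is symmetric.

So $\omega=0$ and $|\phi|\le\alpha$ persist up to the first time $\zeta$ at which $\sigma_t<1$. Also $\sigma_{t+1}\ge\sigma'$.

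If $1\le\sigma\le33/32$, then $\rho\le33/32+s^2$, and so $1-c^2/\rho\le1/32+2s^2\le1/16$. Therefore

$$3\,\mathbb E[\sigma'-\sigma]=\varepsilon-k\sigma-\mathbb E[s^2(1-c^2/\rho)]\ge\varepsilon/4,\qquad|\sigma'-\sigma|\le8\varepsilon.$$

With $a=1/(384\varepsilon)$, Hoeffding's lemma gives $\mathbb Ee^{-a\sigma'}\le e^{-a\sigma}$. If instead $\sigma>33/32$, then $\sigma'\ge33/32-8\varepsilon$, so $e^{-a(\sigma'-1)}\le2e^{-a/32}$.

Since $\sigma_0\ge33/32$, it follows that

$$\Pr(\zeta\le T)\le\mathbb Ee^{-a(\sigma_{T\wedge\zeta}-1)}\le(1+2T)e^{-a/32}.\qquad\square$$

### A.3 Proof of Proposition 1

Part (a) gives $\|X_t\|\ge h$. Lemma 2 gives $\|X_{t+1}\|\le(1-h)\|X_t\|+h\varepsilon$, so $\|X_t\|\le1/4$ and $\|\nabla f(X_t)\|\le2$. Moreover,

$$\|\widehat G_t\|^2=(\|X_t\|-\varepsilon+s^2)^2+2s^2c^2\le1/4.$$

The variance is $2b^2\le4\varepsilon$.

Truncation removes the eigenvalue $-h\beta^2/\rho$, so

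$$X_{t+1}=(1-h)X_t+hPA+h(\beta^2/\rho)\,n_{\phi'}n_{\phi'}^\top.$$

Here $(PA)_{11}=-\varepsilon-(n_\phi^\top An_\phi)\sin^2\phi\le-\varepsilon+\sin^2\phi$, and $(\beta^2/\rho)\sin^2\phi'\le16\varepsilon^2\le\varepsilon/4$. The $(1,1)$ entries of the iterates are nonnegative. Summing gives

$$0\le\tfrac14+h\sum_{t<T}\big(\sin^2\phi_t-\tfrac34\varepsilon\big).$$

For $T\ge1/(h\varepsilon)$, the average of $\sin^2\phi_t$ is therefore at least $\varepsilon/2$. Finally,

$$\|\operatorname{grad}f\|^2\ge\langle\bar A,E^+\rangle^2=2(1-4\varepsilon)^2\sin^2\phi\cos^2\phi\ge\sin^2\phi.$$

The claimed bound equals $\varepsilon/2$. □

## B PROOF OF THEOREM 2

### B.1 Parameters

For a small $\ell\in(0,1/25]$, set

$$\nu=\frac{1-5\ell}{1-15\ell},\qquad p=\frac{\ell}{\nu+\ell},\qquad g=\frac{2-3\ell-1/\nu}{1-\ell},\qquad\kappa=\frac{1+4\ell-1/\nu}{1-\ell}.$$

Then $1<\nu\le2$, and $(p,g,\kappa)\to(0,1,0)$ as $\ell\to0$. In (4), take $\lambda=\alpha^3$ and

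$$(\tau,\psi)=(-1,0),\quad(-1,\alpha),\quad(\nu,-\alpha)\qquad\text{with probabilities}\qquad\tfrac{1-p}2,\quad\tfrac{1-p}2,\quad p.$$

We call the first two samples *negative* and the third *positive*. We first fix $\ell$ below an absolute constant, and then take $\alpha>0$ sufficiently small. In Sections B.2 and B.3, all constants, including those in $\mathcal O(\cdot)$, are absolute.

Let $h_*=\alpha^5$, $h_{-1}=h_0$ and $\sigma_t=\|X_t\|/h_{t-1}$. By (5), one step is given by Lemma 1 with $\sigma$ replaced by $\chi\sigma$, where

$$\chi=(1-h_t)h_{t-1}/h_t\in[1-\alpha^5,1].$$

### B.2 An invariant region

Define

$$\underline\sigma(\phi)=\max\Big\{1,\frac{\cos2\alpha}{\cos\phi}\Big\},\qquad\mathcal R=\{(\sigma,\phi):0\le\phi\le\pi/2-\alpha,\ \sigma\ge\underline\sigma(\phi)\}.$$

**Lemma 4 (Invariance).** *If $(\sigma,\phi)\in\mathcal R$ and $|\omega|\le\alpha^2$, then every sample gives $\mu\ge3/4$, $\rho\ge1$ and $(\sigma',\phi')\in\mathcal R$.*

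*Proof.* Since $\underline\sigma\le2/\alpha$ and $|\gamma|\le3$, we have $\hat\sigma\ge\underline\sigma(\phi)+\alpha^3/2$. We will use the implication

$$2\rho\ge\hat\sigma\ \text{ and }\ \tau s\sin\psi\le0\quad\Longrightarrow\quad\rho\cos\phi'\ge\hat\sigma\cos\phi\ge\cos2\alpha.\tag{10}$$

To prove it, put $x=\beta^2/\rho^2$. The first coordinate of (9) gives

$$\rho\cos\phi'\ge\frac{\hat\sigma+x\rho}{\sqrt{1+x}}\cos\phi\ge\hat\sigma\,\frac{1+x/2}{\sqrt{1+x}}\cos\phi\ge\hat\sigma\cos\phi.$$

*Positive sample.* Here $s\ge0$ and $\rho\ge\mu\ge\hat\sigma\ge1$. By (9), $e_{\phi'}$ is a nonnegative combination of $e_\phi$ and $e_{\pi/2-\alpha}$. Hence $\phi\le\phi'\le\pi/2-\alpha$, and (10) applies.

*Negative samples.* We first check that $\hat\sigma\ge1+s^4$. If $\phi\le4\alpha$, then $s^4\le256\alpha^4\le\alpha^3/2$. Otherwise put $x=\sin^2\phi$, so that $x\ge s^2$ and $x\ge3\sin^22\alpha$. Then

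$$(1-x)(1+x^2)^2=1-x\big[1-2x+2x^2-x^3(1-x)\big]\le1-x/3\le\cos^22\alpha,$$

because the bracket is at least $1/2-27/256$. Thus $\underline\sigma(\phi)\ge1+x^2\ge1+s^4$.

Lemma 2 now gives $\mu\ge3/4$ and $\rho\ge1$, and places $\phi'$ between $\psi$ and $\phi$. If $\phi'\le2\alpha$, then $\underline\sigma(\phi')=1\le\rho$. If $\phi'>2\alpha$, then $s>0$. Also $\rho\ge\max\{1,\hat\sigma-1\}\ge\hat\sigma/2$, so (10) applies.

In every case $\sigma'\ge\rho\ge\underline\sigma(\phi')$. □

### B.3 A drift inequality

Define

$$B(\phi)=g+\kappa\alpha\phi+(1-g)\phi^2,\qquad S=\sigma B(\phi),\qquad\Psi(S)=\sqrt{1+(S-g\nu)^2},\qquad U=\sigma\phi^4.$$

For small $\ell$, we have $1/2\le B\le2$ on $[0,\pi/2]$. Put $\bar\sigma=\max\{\chi\sigma,1\}$, which is known before the sample is drawn. A bar on a function denotes evaluation at $(\bar\sigma,\phi)$, and a prime denotes evaluation at $(\sigma',\phi')$.

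**Lemma 5 (Drift toward $(\nu,0)$).** *There are $c_1,C_1,C_2>0$ such that $V=\Psi(S)+C_1U$ satisfies, under the hypotheses of Lemma 4,*

$$\mathbb EV'-\bar V\le-c_1\alpha^2\min\{(\bar\sigma-\nu)^2,1\}-\phi^4+C_2\alpha^3,\tag{11}$$

*together with $|V'-\bar V|\le C_2$ and $\bar V\le V+C_2\alpha^5$.*

*Proof.* Put $\theta=\phi+\alpha$, so $|\Delta|\le\theta\le\pi/2$. We have $\hat\sigma=\bar\sigma+\mathcal O(\alpha^3)$, $\rho=\hat\sigma+\tau s^2+\beta^2/\rho$ and $\sigma'=\rho+\mathcal O(\alpha^4)$. Since $\rho,\bar\sigma\ge1$, equation (8) gives, uniformly in $\bar\sigma$,

$$\sigma'-\bar\sigma=(\tau+\tau^2/\bar\sigma)\Delta^2+\mathcal O(\theta^4+\alpha^3),\qquad\bar\sigma(\phi'-\phi)=\tau\Delta+\mathcal O(\theta^3).\tag{12}$$

*(i) The drift of $S$.* Write $S'-\bar S=(\sigma'-\bar\sigma)B(\phi')+\bar\sigma(B(\phi')-B(\phi))$. By (12),

$$S'-\bar S=g\tau\Delta^2+\kappa\alpha\tau\Delta+2(1-g)\tau\phi\Delta+\tau^2\Delta^2/\bar\sigma+\mathcal O(\theta^4+\alpha^3).\tag{13}$$

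At $\bar\sigma=\nu$, the four main terms have total mean zero for every $\phi$. To check this, let

$$a_j=\frac{\mathbb E[\tau(\psi/\alpha)^j]}{1-p},\qquad b_j=\frac{\mathbb E[\tau^2(\psi/\alpha)^j]}{(1-p)\nu}.$$

Their values are

$$(a_0,a_1,a_2)=(\ell-1,\ -\tfrac12-\ell,\ \ell-\tfrac12),\qquad(b_0,b_1,b_2)=(\tfrac1\nu+\ell,\ \tfrac1{2\nu}-\ell,\ \tfrac1{2\nu}+\ell).$$

Up to the factor $1-p$, the coefficients of $\phi^2$, $\alpha\phi$ and $\alpha^2$ in the mean are

$$(2-g)a_0+b_0,\qquad\kappa a_0-2a_1-2b_1,\qquad ga_2-\kappa a_1+b_2.$$

The first two vanish by the definitions of $g$ and $\kappa$. The third equals $[(1-5\ell)/\nu-(1-15\ell)]/(2-2\ell)=0$. Hence

$$\mathbb ES'-\bar S=(1/\bar\sigma-1/\nu)\,\mathbb E[\tau^2\Delta^2]+\mathcal O(\theta^4+\alpha^3),\qquad\mathbb E[\tau^2\Delta^2]\ge(1-p)\alpha^2/4.$$

*(ii) The drift of $\Psi(S)$.* The functions $\dot\Psi$, $\ddot\Psi$ and $z\mapsto z\ddot\Psi(z)$ are bounded, where dots denote derivatives. Since $B=g+\mathcal O(\theta^2)$, it follows that $\dot\Psi(\bar S)=\dot\Psi(g\bar\sigma)+\mathcal O(\theta^2)$. Also $S'-\bar S=\mathcal O(\theta^2)$ by (13). Finally,

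$$\dot\Psi(g\bar\sigma)\Big(\frac1\nu-\frac1{\bar\sigma}\Big)=\frac{g(\bar\sigma-\nu)^2}{\nu\bar\sigma\sqrt{1+g^2(\bar\sigma-\nu)^2}},$$

which is at least a constant times $\min\{(\bar\sigma-\nu)^2,1\}$. Taylor's theorem gives

$$\mathbb E\Psi(S')-\Psi(\bar S)\le-c_1\alpha^2\min\{(\bar\sigma-\nu)^2,1\}+\mathcal O(\phi^4+\alpha^3).\tag{14}$$

*(iii) The drift of $U$.* For every sample, (12) gives $U'-\bar U=\mathcal O(\theta^4)$. For a negative sample and $\phi\ge2\alpha$, Lemma 2 and (8) give $0\le\phi'\le\phi-sc/(2\rho)$ and $\rho\le\hat\sigma-s^4$. Therefore

$$\rho\phi'^4\le\rho\phi^3\phi'\le\hat\sigma\phi^4-\phi^3(s^4\phi+sc/2)\le\hat\sigma\phi^4-\phi^4/7.$$

For the last step, note that $\Delta\ge\phi/2$. If $\Delta\le\pi/4$, then $sc\ge\phi/\pi$. Otherwise $s^4\ge1/4$.

So negative samples satisfy $U'-\bar U\le-\phi^4/7+\mathcal O(\alpha^3)$. This also holds for $\phi<2\alpha$, by the general estimate. For $p$ below an absolute constant,

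$$\mathbb EU'-\bar U\le-\phi^4/10+\mathcal O(\alpha^3).$$

Adding a large multiple of this inequality to (14) proves (11). The same estimates bound $|V'-\bar V|$.

*(iv) The change from $\sigma$ to $\bar\sigma$.* We have $(1-\alpha^5)\sigma\le\bar\sigma\le\sigma$, so $\bar U\le U$. The value of $\Psi$ can increase only if $\bar S<g\nu$. In that case $S=\mathcal O(1)$, and the increase is $\mathcal O(\alpha^5)$. □

### B.4 Completion of the proof

Suppose $(\sigma_0,\phi_0)\in\mathcal R$ and $|\omega_0|\le\omega_*$, where $0<\omega_*\le\alpha^2$. Let $\zeta$ be the first time that $|\omega_t|>\alpha^2$. Lemmas 4 and 5 apply before $\zeta$.

**Contraction of the asymmetry.** By (8),

$$|\omega'|\le\big(|1-\gamma/\mu|+\mathcal O(\alpha^4)\big)|\omega|\le3|\omega|.$$

Set $\delta=\frac12e^{-4/p}$. Call a state *good* if $|\bar\sigma-\nu|\le\delta$ and $\phi\le\delta$. At a good state, the positive sample has $\mu\ge1$ and

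$$|\mu-\gamma|\le\delta+2(\delta+\alpha)^2+\mathcal O(\alpha^3).$$

For small $\alpha$, it therefore gives $|\omega'|\le2\delta|\omega|$. Let $\Lambda_t=2\delta$ in this case and $\Lambda_t=3$ otherwise. With $K=4/(c_1\delta^2)$, define

$$W_t=\log\omega_*+\sum_{j<t}\log\Lambda_j+K\alpha^{-2}V_t.$$

Since $V\ge0$, we have $\log|\omega_t|\le W_t$ for $t\le\zeta$.

At a good state, $\mathbb E\log\Lambda_t\le\log3-4$. At any other state, $\log\Lambda_t=\log3$, and for small $\alpha$ the two negative terms of (11) sum to at most $-c_1\alpha^2\delta^2$. In both cases Lemma 5 bounds $W_{t+1}-W_t$ above by a bounded random variable with conditional mean at most

$$\log3-4+2KC_2\alpha\le-1,$$

once $\alpha$ is small. From now on, constants may depend on the fixed values of $\ell$ and $\alpha$, but not on the step sizes.

By Hoeffding's lemma, $e^{aW_{t\wedge\zeta}}$ is a supermartingale for some $a>0$. The maximal inequality and $V_0=\mathcal O(\sigma_0)$ give a constant $C_3$ with

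$$\Pr(\zeta<\infty)\le\big(\omega_*e^{C_3\sigma_0}\big)^a.\tag{15}$$

**Behavior when $\zeta=\infty$.** We have $\phi^2+(\phi-\alpha)^2\ge\theta^2/5$, and $|\sin x|\ge2|x|/\pi$ for $|x|\le\pi/2$. For small $p$ these give $\mathbb E[\tau s^2]\le-\theta^2/30$. By Lemma 1,

$$u^\top\bar Av\le\alpha^3-\alpha^2/30+3\alpha^4\le-\alpha^2/40.$$

Also $\bar A_{22}\le-0.9$. By Lemma 3, all iterates are $\varepsilon_0$-stalled with $\varepsilon_0=\alpha^2/40$.

For the norm bound we use the standard drift argument of Hajek (1982). If $\bar\sigma\ge\nu+1$, Lemma 5 bounds $V'-V$ above by a bounded variable with mean at most $-c_1\alpha^2/2$. Otherwise $V'$ is bounded by a constant. So there are $a'>0$, $c_2\in(0,1)$ and $C_4$ such that, before $\zeta$,

$$\mathbb Ee^{a'V'}\le(1-c_2)e^{a'V}+C_4.$$

Hence $\sup_t\mathbb E[e^{a'V_t}\mathbf 1_{t<\zeta}]<\infty$. By Markov's inequality and the Borel–Cantelli lemma, $V_t=\mathcal O(\log t)$ almost surely on $\{\zeta=\infty\}$. Since $V\ge\sigma/2-4$ and $h_{t-1}\le2h_t$, we get $\|X_t\|=\mathcal O(h_t\log t)$. Thus $\mathcal E$ holds almost surely on $\{\zeta=\infty\}$.

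**Part (a).** Let $\mathcal U$ consist of the points (3) with $2<\sigma<3$, $0<\phi<\pi/4$ and $|\omega|<\omega_*$. These have $(\sigma,\phi)\in\mathcal R$. Choose $\omega_*$ so that (15) is at most $0.01$.

**Part (b).** Here $0<\sigma_0\le1$. Let $J=\lceil4/\alpha\rceil$. Choose $\omega_*\le\alpha^2$ so that (15) is at most $1/2$ whenever its starting value of $\sigma$ is at most $1+4J$.

Consider the event that $\phi_0\in[\pi/3,2\pi/5]$, that $|\omega_0|\le4^{-J}\omega_*$, and that the first $J$ samples are positive. Its probability is a positive constant. On this event, induction using (8) and (9) shows that each of the first $J$ steps satisfies

$$\mu\ge\chi\sigma+\tfrac34,\qquad\sigma+\tfrac12\le\sigma'\le\sigma+4,\qquad\phi\le\phi'\le\tfrac\pi2-\alpha,\qquad|\omega'|\le4|\omega|.$$

Thus $2/\alpha\le\sigma_J\le1+4J$, so $(\sigma_J,\phi_J)\in\mathcal R$, and $|\omega_J|\le\omega_*$. Applying (15) from time $J$ completes the proof. □

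## C PROOF OF THEOREM 3

Take $A_1,A_2,A_3$ of the form (4), with $\lambda=0$ and

$$(\tau,\psi)=(-1,\alpha),\quad(-1,-\alpha),\quad(1,0).$$

Let $\Phi_i(Y)=\mathcal H_1(Y+PA_i)$, with $P$ taken at $Y$. An *epoch map* is a composition of $\Phi_1,\Phi_2,\Phi_3$ in any order.

**Lemma 6 (A trapping region).** *There are $R,y_0,\alpha>0$ such that all six epoch maps send the compact set*

$$\mathcal K=\{|\phi|\le R\alpha,\quad|\omega|\le y_0\alpha,\quad\sigma\ge9/10,\quad\sigma+\phi^2\le3/2\}$$

*into its interior. Throughout an epoch started in $\mathcal K$, we have $\mu>0$, $\sigma\le1.6$ and $|\omega|\le\alpha$.*

*Proof.* We choose $R$, then $y_0$, then $\alpha$. Write $x=\phi/\alpha$, $y=\omega/\alpha$ and $j=\psi/\alpha$. Expanding (8) gives

$$x'=x+\tau(x-j)/\sigma+\mathcal O(\alpha^2),\qquad y'=(1-\tau/\sigma)y+\mathcal O(\alpha^2),$$

$$\sigma'=\sigma+\alpha^2\big[(1/\sigma+\tau)(x-j)^2+(1/\sigma-\tau)y^2\big]+\mathcal O(\alpha^4),\tag{16}$$

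with constants depending on $R$. Within these errors, $\sigma$ can be held fixed during an epoch.

*Angles.* For $9/10\le\sigma\le3/2$, an epoch acts affinely on $x$, with bounded offset and slope $(1-1/\sigma)^2(1+1/\sigma)\in[0,5/27]$. It multiplies $y$ by a factor of modulus $|1-1/\sigma|(1+1/\sigma)^2\le25/27$. For a large fixed $R$, any fixed $y_0\le1$ and small $\alpha$, both angular constraints therefore hold strictly after the epoch.

The quantities $\sigma$ and $\sigma+\phi^2$ change by $\mathcal O(\alpha^2)$. It remains to check the signs of their leading changes at the two corresponding boundaries.

*Lower boundary.* At $\sigma=9/10$, each bracket in (16) is at least $(x-j)^2/9$. A step with $x=j$ leaves $x$ unchanged to leading order, and the three values of $j$ differ. So the brackets cannot all vanish. By compactness, their sum has a positive lower bound.

*Upper boundary.* Set $\sigma=3/2$ and $y=0$. A negative sample sends $x$ to $(x+2j)/3$ and contributes $-(x-j)^2/3$ to the bracket. The positive sample sends $x$ to $5x/3$ and contributes $5x^2/3$. The leading change of $\sigma+\phi^2$ over an epoch is $\alpha^2Q(x)$, as follows.

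| Order | Final value of $x$ | $729\,Q(x)$ |
|---|---|---|
| $3,1,2$ | $(5x-12)/27$ | $-239x^2+240x-774$ |
| $1,3,2$ | $(5x-8)/27$ | $-887x^2+376x-722$ |
| $1,2,3$ | $(5x-20)/27$ | $-959x^2-104x-278$ |

The other three orders follow by the symmetry $x\mapsto-x$. In every case $Q\le-1/3$. Choose $y_0$ so that the $y^2$ terms contribute at most $1/6$ and $|y|\le1/2$ throughout the leading-order epoch. Taking $\alpha$ small proves all the claims. □

*Proof of Theorem 3.* Let $\mathcal V$ be the interior of $\mathcal K$. The mean of the three matrices is $\bar A=-\frac13\operatorname{diag}(2\sin^2\alpha,\cos2\alpha)$. At every point visited during an epoch from $\mathcal K$,

$$u^\top\bar Av=e_\phi^\top\bar Ae_\phi+\tfrac13\sin^2\omega\le-\tfrac13\sin^2\alpha.$$

Because $\mu>0$, every truncation involved is unique and locally continuous. By compactness there is a tolerance $\delta_*>0$ with the following property. Replace each step by

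$$Y\mapsto k\,\mathcal H_1(Y+PA_i+D),\qquad|k-1|\le\delta_*,\quad\|D\|\le\delta_*,\tag{17}$$

where $k$ and $D$ may change at every step. Then every epoch started in $\mathcal K$ still ends in $\mathcal K$. At all its points, $\|Y\|\le2$ and $u^\top\bar Av\le-\frac14\sin^2\alpha$.

Now $Y_t=X_t/h_t$ follows (17) with $k=h_t/h_{t+1}$ and $D=-\widehat G_t-PA_i$. While $\|Y_t\|\le2$, we have $\|\nabla F_i(X_t)+A_i\|\le3\varepsilon_1$. Each finite difference has error at most $\epsilon_{\rm fd}/2$. So $\|D\|=\mathcal O(\varepsilon_1)$ for (F).

For (G$_q$), the same bound holds whenever, in a fixed orthonormal tangent basis, every entry of $\frac3q\sum_jE_j\otimes E_j-I$ has modulus at most $\varepsilon_1$. There are six distinct entries. Each is an average of independent centered variables ranging over an interval of length $3$. By Hoeffding's inequality, the condition fails at a given step with conditional probability at most $12e^{-2q\varepsilon_1^2/9}$.

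Choose $\varepsilon_1$ small enough that these perturbations are within $\delta_*$. As long as the probe condition holds, induction gives $\|X_t\|\le2h_t$ and

$$\|\operatorname{grad}f(X_t)\|\ge u^\top\nabla f(X_t)\,v\ge\tfrac14\sin^2\alpha-3\varepsilon_1\ge\varepsilon_1,$$

after decreasing $\varepsilon_1$ if necessary. This proves the claim for (F). A union bound over $T$ steps proves it for (G$_q$), with $c_*=2\varepsilon_1^2/9$. □
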